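\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Counting the eigenvalue outliers of orthogonally invariant\\
synaptic matrices with a balanced mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synaptic matrix with balanced excitation and inhibition is a random matrix plus a nilpotent
mean of rank one. The mean does not change the limiting eigenvalue density. We ask how many
eigenvalues it pushes out of the limiting disk. We answer this for real $N\times N$ matrices whose
random part is invariant under left multiplication by orthogonal matrices, has bounded norm and
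satisfies mild nondegeneracy conditions. This includes multi-component Gaussian networks. The
number of outliers is of order $\sqrt N$ however strong the mean is, and we find the constant in
closed form. A balanced mean of norm much less than $N^{1/4}$ leaves the constant unchanged. Every
balanced mean of norm much greater than $N^{1/4}$ multiplies it by $1+\pi/2$. We obtain the whole
crossover, and the radial profile of the edge. For balanced means with norm between constant
multiples of $(N/\log N)^{1/4}$ and $N^{1/4}$ we also find the leading correction to the spectral
radius. It has a transition of Baik--Ben Arous--P\'ech\'e type at the lower of these scales.
\end{abstract}

\section{Introduction}

The slowest modes of a large neural network belong to eigenvalues at the edge of the spectrum of
its synaptic matrix. In the model of Rajan and Abbott \cite{ra} this matrix is $W=J\Lambda+M$. Here
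$J$ is random, the diagonal matrix $\Lambda$ gives each type of neuron its own variance, and $M$ has
identical rows listing the mean synaptic strengths. Excitation and inhibition are balanced when
these rows sum to zero, so that $M^2=0$. Wei \cite{wei} extended the model to any finite number of
types and to orthogonally invariant non-Gaussian $J$, and showed that the limiting density does not
depend on $M$.

Wei also measured the percentage of eigenvalues outside the limiting disk, for mean entries of size
$1$, $N^{-1/2}$, $N^{-1}$ and $0$ \cite[Fig.~3]{wei}. Stronger means gave more outliers, and all
four percentages decayed with $N$. This leaves open how the four curves compare. Does the ratio of
two of them tend to one? If not, how strong must the mean be to change the count, and by how much
can it do so?

Earlier limit theorems concern bounded means, or outliers at a fixed distance from the disk.
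Bounded perturbations of finite rank are treated by Tao \cite{tao} for independent entries and by
Benaych-Georges and Rochet \cite{bgr} for unitarily invariant matrices. Liu and Zhang \cite{lz}
determine their effect at the Ginibre edge. For a balanced mean of norm of order $\sqrt N$, Tao
\cite{tao} describes the finitely many distant outliers as zeros of a random Laurent series; see
also \cite{bc,ip}. Ahmadian, Fumarola and Miller \cite{afm} observed that a number of order
$\sqrt N$ lie in a thin layer just outside the disk. For complex Gaussian matrices there are exact
formulas for the mean density at finite $N$, due to Grela and Guhr \cite{gg}, who noticed that a
non-normal mean swells the spectrum, and to Fyodorov \cite{fy}. We know of no earlier determination
of the number of eigenvalues in the layer for a mean of growing norm, even in the complex Gaussian
case.

We determine this number for every real mean of rank one, when the random part is orthogonally
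invariant, bounded and nondegenerate in the sense of Eq.~\eqref{ass}. For a balanced mean the
threshold is $\|M\|\asymp N^{1/4}$, that is, entries of size $N^{-3/4}$. Above it the count
saturates at $1+\pi/2$ times its value at $M=0$. This factor does not depend on $\Lambda$ or on the
ensemble of $J$. The spectral radius responds slightly earlier, at
$\|M\|\asymp(N/\log N)^{1/4}$, and we find its leading correction for balanced means between these
two scales.

The proofs use the recursion for characteristic polynomials of a Hessenberg form, which Krishnapur
and Vir\'ag \cite{kv} applied to the bulk of the Ginibre ensemble. At the edge the recursion is
close to a diffusion, and $M$ enters only through the initial condition. This idea, and the use of
the backward equation of the diffusion, come from the work of Bloemendal and Vir\'ag \cite{bv} on
spiked Hermitian matrices, which builds on \cite{rrv}. In our problem the backward equation has an
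elementary solution.

Section 2 states the general results. Section 3 applies them to Gaussian networks, and Section 4
contains remarks. The proofs are in the appendices.

\section{Outliers for orthogonally invariant synaptic strengths}

Let $X$ be an invertible real random matrix such that $OX$ has the law of $X$ for every
$O\in O(N)$. An example is $X=J\Lambda$, with $J$ drawn from a density proportional to
$\exp(-N\tr V(JJ^T))$ as in \cite{wei}. Condition on $X^TX$ and measure all matrices in units of
$r=(N^{-1}\tr X^TX)^{1/2}$. Then $X=UD$, where $U$ is Haar distributed on $O(N)$, $D$ is a fixed
positive definite matrix, and $\Sigma=D^2$ has $N^{-1}\tr\Sigma=1$. Adding a general real mean of
rank at most one gives
\begin{equation}\label{model}
W=UD+M,\qquad M=u\,(bu+\theta v)^T,
\end{equation}
with $u,v$ orthonormal, $b\in\mathbb R$ and $\theta\ge0$. The mean is balanced when $b=0$, and then
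$\|M\|=\theta$. We assume that, for a constant $K$,
\begin{equation}\label{ass}
\|\Sigma\|\le K,\qquad \kappa:=N^{-1}\tr\Sigma^2-1\ge K^{-1},\qquad
\beta^2:=u^T\Sigma u\ge K^{-1}.
\end{equation}
Everything except $K$ may depend on $N$. Put
\begin{equation}\label{scales}
\ell=\sqrt{N/\kappa},\qquad \varepsilon=\frac{\sqrt{\kappa N}}{\beta^2(1+\theta^2)} .
\end{equation}
Let $Z(s)$ be the number of eigenvalues $\lambda$ of $W$ with $|\lambda|^2>e^{s/\ell}$. Thus $Z(0)$
is the number of outliers.

Write $\gamma$ and $\Phi$ for the standard Gaussian density and distribution function. The Mills
ratio is $\chi(x)=\Phi(-x)/\gamma(x)=\int_0^\infty e^{-xy-y^2/2}dy$. Define
\begin{equation}\label{profile}
\cN(s,x)=\gamma(s)-s\,\Phi(-s)+\Phi(-s)\,\chi(x-s),\qquad x\ge0 .
\end{equation}

\begin{theorem}\label{t1}
Assume \eqref{model} and \eqref{ass}, and fix $s_0,p>0$. For $N\ge N_0(K,s_0,p)$, with probability
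at least $1-N^{-p}$,
\[
\sup_{|s|\le s_0}\left|\frac{Z(s)}{\ell}
-\frac1{2\pi}\int_0^{2\pi}\cN\big(s,\varepsilon|e^{i\varphi}-b|^2\big)\,d\varphi\right|
\le N^{-1/40}.
\]
There is no restriction on the size of $b$ or $\theta$. In particular, for a balanced mean,
\begin{equation}\label{count}
Z(0)=\sqrt{\frac N{2\pi\kappa}}\,\Big(1+\sqrt{\tfrac\pi2}\,\chi(\varepsilon)+O(N^{-1/40})\Big).
\end{equation}
\end{theorem}

Since $\chi$ decreases from $\chi(0)=\sqrt{\pi/2}$ to $0$, the bracket in Eq.~\eqref{count} tends to
$1$ when $\theta\ll N^{1/4}$ and to $1+\pi/2$ when $\theta\gg N^{1/4}$.

The first two terms of Eq.~\eqref{profile} are the integral of the familiar error-function edge.
The third is the effect of the mean. For a strong balanced mean it equals
$\Phi(s)\Phi(-s)/\gamma(s)$, which is even in $s$ and decays only like $1/|s|$. So the mean removes
eigenvalues from the inner side of the circle and places a mirror image of their profile on the
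outer side. For $0<\varepsilon<\infty$ the profile has the exponential tail
$\cN(s,\varepsilon)\sim s^{-1}e^{-\varepsilon s+\varepsilon^2/2}$.

The outermost eigenvalue lies beyond the range of Theorem~\ref{t1} and needs a separate argument.

\begin{theorem}\label{t2}
Assume \eqref{model} and \eqref{ass}, with $b=0$ and $K^{-1}\le\varepsilon\le K\sqrt{\log N}$. Put
\[
s_*=\begin{cases}
\dfrac{\log N}{2\varepsilon}+\dfrac\varepsilon2,&\varepsilon\le\sqrt{\log N},\\[2mm]
\sqrt{\log N},&\varepsilon\ge\sqrt{\log N}.\end{cases}
\]
Then the spectral radius of $W$ satisfies $\ell\,(|\lambda|_{\max}^2-1)/s_*\to1$ in probability.
\end{theorem}

In terms of $t=\sqrt{\log N}/\varepsilon$, which is proportional to $1+\theta^2$, the ratio
$s_*/\sqrt{\log N}$ equals $1$ for $t\le1$ and $\frac12(t+t^{-1})$ for $t\ge1$. The first value is
that of the real Ginibre ensemble \cite{rs}. The formula has the shape of the
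Baik--Ben Arous--P\'ech\'e transition \cite{bbp}, although every eigenvalue of $M$ is zero.

The following picture guides the proofs. From the characteristic polynomial of the leading
$k\times k$ block of a Hessenberg form of $W$ we build a number $I_k\ge0$, which vanishes exactly
at the eigenvalues of the block. At a point with $|z|^2=e^{s/\ell}$ away from the real axis, and in
the time $a=s+k/\ell$, it behaves like the diffusion
\begin{equation}\label{sde}
dI=(1+aI-I^2)\,da+\sqrt{2I}\,dB_a ,
\end{equation}
started from $\varepsilon|z-b|^2$. Appendix A proves the discrete It\^o formula behind this
picture. Appendix B shows that only about $\sqrt N$ steps affect the count. Appendix C solves the
backward equation and proves Theorem~\ref{t1}. Appendix D estimates the probability that $I$ comes
close to zero and proves Theorem~\ref{t2}.

\section{Outliers for Gaussian synaptic strengths}

Consider $m$ types of neurons with fixed fractions $f_i$ and fixed $\sigma_i>0$. Synapses from type
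$i$ are independent Gaussian variables with variance $\sigma_i^2/N$ and mean $\mu_i$, which may
depend on $N$. Write $\langle\cdot\rangle$ for the average over types with weights $f_i$. Here
$X=J\Lambda$ with $J$ real Ginibre, and $u=N^{-1/2}(1,\dots,1)^T$. The norm of $X$ is bounded with
probability tending to one, and the usual moment computations give
\[
r^2=\langle\sigma^2\rangle+O_P(N^{-1}),\qquad \beta\to1,\qquad
\kappa\to\langle\sigma^4\rangle/\langle\sigma^2\rangle^2 .
\]
So Eq.~\eqref{ass} holds, and replacing $r^2$ by $\langle\sigma^2\rangle$ shifts $s$ by $o_P(1)$.
The parameters of the mean are $b=N\langle\mu\rangle/r$ and
$\theta^2=N^2(\langle\mu^2\rangle-\langle\mu\rangle^2)/r^2$.

For a balanced network, the fraction of eigenvalues with $|\lambda|^2>\langle\sigma^2\rangle$ is
therefore
\begin{equation}\label{fraction}
\frac{\langle\sigma^2\rangle}{\sqrt{2\pi N\langle\sigma^4\rangle}}
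\left[1+\sqrt{\frac\pi2}\;\chi\!\left(
\frac{\sqrt{N\langle\sigma^4\rangle}}{\langle\sigma^2\rangle+N^2\langle\mu^2\rangle}\right)
+o_P(1)\right].
\end{equation}
The simulation in \cite[Fig.~3]{wei} has $f=(0.2,0.8)$ and $\sigma^2=(2,1)$. For means of size $0$
and $N^{-1}$, Eq.~\eqref{fraction} is asymptotic to $0.378\ldots/\sqrt N$. For means of size
$N^{-1/2}$ and $1$ it is asymptotic to $0.972\ldots/\sqrt N$. The four curves thus form two pairs.
All their differences vanish, as stated in \cite{wei}, but the ratio between the pairs tends to
$1+\pi/2$.

As a check, $-\partial_s\cN\to1$ when $s\to-\infty$. This corresponds to a density
$1/(\pi\kappa r^2)\to\langle\sigma^2\rangle/(\pi\langle\sigma^4\rangle)$ just inside the layer,
which is the boundary value found in \cite{wei}.

Theorem~\ref{t1} also shows how precise the balance must be. Take the scaling
$\mu_i=\hat\mu_i/\sqrt N$ of \cite{ra}, with the variance of $\hat\mu$ over types bounded above and
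below. Then $\varepsilon\asymp N^{-1/2}$ and $|b|\asymp\sqrt N|\langle\hat\mu\rangle|$. The factor
$1+\pi/2$ is present if $|\langle\hat\mu\rangle|\ll N^{-1/4}$, and it is replaced by $1$ if
$|\langle\hat\mu\rangle|\gg N^{-1/4}$.

\section{Discussion}

A Hermitian perturbation of rank one moves at most one eigenvalue of a Hermitian matrix across a
given point. Under Eq.~\eqref{ass}, a strong balanced mean moves $(1+o(1))\sqrt{\pi N/(8\kappa)}$
eigenvalues across the circle, and making it still stronger does not change this leading term. The
scaling of Rajan and Abbott lies well inside this saturated regime.

Several questions are not settled here. Our proofs need orthogonal invariance, so they do not cover
independent non-Gaussian synapses. Theorem~\ref{t2} gives no fluctuations and does not treat
$\theta\gg N^{1/4}$. Means of higher rank, and the inner edge of an annular spectrum, are also left
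open.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Constants $c,C$ may depend on $K$ and on other fixed parameters. An event holds \emph{with
overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$, uniformly
in all parameters. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^\delta y$ w.o.p.\ for every
$\delta>0$. We use two standard facts about polynomially bounded variables. Bounds $\prec$ may be
integrated over a parameter. A martingale with increments $\prec y$ and total conditional variance
$\prec y^2$ is $\prec y$, by Burkholder's inequality. Put
\[
A=(\log N)^{3/4},\quad L=(\log N)^{1/4},\quad n=\lceil A\ell\rceil,\quad
N_1=\lceil(1-\delta_0)N\rceil,
\]
where $\delta_0=\delta_0(K)>0$ is fixed in Appendix B. Throughout,
\[
z=e^{s/(2\ell)+i\varphi},\qquad -s_0-1\le s\le\log^2N,\qquad a_k=s+k/\ell,
\]
and $\Av$ denotes the average over $\varphi$.

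\section{The recursion at the edge}

\textbf{Step 1. Hessenberg form.} We reveal $U$ one vector at a time, as in \cite{kn}. Put $q_1=u$.
Given orthonormal $q_1,\dots,q_k$, let $p_1,\dots,p_k$ be the Gram--Schmidt basis of
$Dq_1,\dots,Dq_k$. Inductively $Up_1,\dots,Up_{k-1}$ lie in $\spn(q_1,\dots,q_k)$. Let
$\tilde\nu_k$ be a unit vector in this span orthogonal to them. Given the past, $Up_k$ is uniform on
the unit sphere of $\mathbb R\tilde\nu_k\oplus\{q_1,\dots,q_k\}^\perp$. Define $\alpha_k$ and
$q_{k+1}$ by
\[
Up_k=\alpha_k\tilde\nu_k+\sqrt{1-\alpha_k^2}\,q_{k+1}.
\]
Then $Q=(q_1,\dots,q_N)$ is Haar distributed given its first column. The $\alpha_k$ are independent
of $Q$ and of each other, and $\alpha_k$ is a coordinate of a uniform unit vector in
$\mathbb R^{N-k+1}$. Let $\cF_k$ be generated by $q_j,\alpha_j$ for $j\le k$, and write
$\E_k=\E[\,\cdot\,|\cF_k]$.

Let $o_k=Q^TUp_k$ and $\nu_k=Q^T\tilde\nu_k$. With a suitable choice of signs, $\nu_1=e_1$ and
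\[
o_k=\alpha_k\nu_k+\sqrt{1-\alpha_k^2}\,e_{k+1},\qquad
\nu_{k+1}=\sqrt{1-\alpha_k^2}\,\nu_k-\alpha_ke_{k+1}.
\]
Let $\Omega=(o_1,\dots,o_N)$ and $R_{jk}=Dp_j\cdot q_k$. Then $R$ is upper triangular,
$R^TR=Q^T\Sigma Q$, and
\begin{equation}\label{hess}
H:=Q^TWQ=\Omega R+e_1(be_1+\theta Q^Tv)^T
\end{equation}
is upper Hessenberg. It has $H_{11}=b+\beta\alpha_1$ and
$\rho_k:=H_{k+1,k}=R_{kk}\sqrt{1-\alpha_k^2}$.

Let $\hat Q$ consist of $k\ge\ell$ prescribed columns of $Q$ other than the first. Concentration on
the sphere and a $\frac14$-net show that, for fixed symmetric $P$ and a fixed vector $y$, w.o.p.
\begin{equation}\label{conc}
\|\hat Q^TP\hat Q-N^{-1}\tr P\|\le C\|P\|\sqrt{k/N},\qquad \|\hat Q^Ty\|\le C\|y\|\sqrt{k/N}.
\end{equation}

\medskip\noindent
\textbf{Step 2. Moments of a column.} For $x,x^\circ\in\mathbb C^k$ put
\[
\xi_k(x)=\sum_{j\le k}H_{jk}x_j,\qquad
(x,x^\circ)_*=\frac{1+\theta^2}\kappa x_1x_1^\circ+\sum_{j\ge2}x_jx_j^\circ,\qquad
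\|x\|_*^2=(x,\bar x)_* .
\]
For $k\ge2$, Eq.~\eqref{hess} gives
\[
\xi_k(x)=\pi(x)\cdot q_k+R_{kk}\alpha_k(\nu_k\cdot x),\qquad
\pi(x)=\theta x_1v+\sum_{j<k}(o_j\cdot x)Dp_j .
\]
Let $x,x^\circ$ be $\cF_{k-1}$-measurable. The sign change
$(q_k,\alpha_k)\to(-q_k,-\alpha_k)$ shows that $\xi_k(x)$ is conditionally symmetric. Also
$\|\pi(x)\|+\|x\|\le C\|x\|_*$. Hence $|\xi_k(x)|\le C\|x\|_*$, and
\begin{equation}\label{mom}
\E_{k-1}|\xi_k(x)|^p\le C_p\,\ell^{-p}\|x\|_*^p\qquad(2\le k\le(1-\delta_0/2)N).
\end{equation}
We claim that for $2\le k\le n$ and $\|x\|_*=\|x^\circ\|_*=1$,
\begin{align}
\ell^2\,\E_{k-1}\xi_k(x)\xi_k(x^\circ)&=(x,x^\circ)_*+O_\prec(\ell^{-1/2}+|x_2|+|x_2^\circ|),
\label{cov}\\
\E_{k-1}\rho_k^2&=1-k/\ell^2+O_\prec(\ell^{-3/2}).\label{rho}
\end{align}

Write $\approx$ for equality up to $O_\prec(\ell^{-1/2})$, and let $\Pi$ project onto
$\{q_1,\dots,q_{k-1}\}^\perp$. A unit vector in $\spn(p_2,\dots,p_{k-1})$ has the form $Dy$, where
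$y=y_1u+\hat y$, $\hat y\in\spn(q_2,\dots,q_{k-1})$ and $u^T\Sigma y=0$. By Eqs.~\eqref{ass} and
\eqref{conc}, the last condition gives $y_1\prec\ell^{-1/2}\|\hat y\|$. Applying Eq.~\eqref{conc}
to $\Sigma$, $\Sigma^2$, $v$ and $\Sigma v$, we get, uniformly in $y$,
\[
\|\hat y\|\approx1,\quad \|\Sigma y\|^2\approx1+\kappa,\quad(1-\Pi)\Sigma y\approx\hat y,\quad
v\cdot\Sigma y\approx0,\quad \Pi v\approx v .
\]
Thus $\|\Pi\Sigma y\|^2\approx\kappa$ and $\Pi v\cdot\Pi\Sigma y\approx0$. In particular
$\|\Pi Dp_j\|^2\approx\kappa$ for $2\le j<k$. Since
$R_{kk}^2=q_k^T\Sigma q_k-\sum_{j<k}(Dp_j\cdot q_k)^2$,
\[
\E_{k-1}R_{kk}^2=\frac{N-\sum_{j<k}\big(q_j^T\Sigma q_j+\|\Pi Dp_j\|^2\big)}{N-k+1}
=1-\frac{\kappa k}N+O_\prec(\ell^{-3/2}).
\]
This proves Eq.~\eqref{rho}.

The vectors $o_1,\dots,o_{k-1},\nu_k$ form an orthonormal basis of $\mathbb R^k$. Moreover
$\nu_k\approx e_1$, because $\nu_k\cdot e_1=\prod_{j<k}\sqrt{1-\alpha_j^2}=1-O_\prec(\ell^{-1})$.
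So, uniformly over real $x\perp o_1$ with $\|x\|_*=1$,
\[
(N-k+1)\E_{k-1}\xi_k(x)^2=\|\Pi\pi(x)\|^2+(\nu_k\cdot x)^2\E_{k-1}R_{kk}^2
\approx\theta^2x_1^2+\kappa(\|x\|^2-x_1^2)+x_1^2=\kappa .
\]
Polarization gives Eq.~\eqref{cov} for vectors orthogonal to $o_1$. A general $x$ differs from
such a vector by $O_\prec(|x_2|+\ell^{-1})\,e_2$, so Eq.~\eqref{mom} gives the general case.

For $1\le k<n$ put $\Delta_k=\E_k\rho_{k+1}^2-\rho_{k+1}^2$. As a centred Lipschitz function on
spheres, it satisfies $\mathbb P(|\Delta_k|>t/\ell)\le2e^{-ct^2}$. Hence
\begin{equation}\label{tau}
\tau_k:=\log\frac{|z|^2}{\rho_{k+1}^2}=\frac{a_k}\ell+\Delta_k+O_\prec(\ell^{-3/2}).
\end{equation}

\medskip\noindent
\textbf{Step 3. The recursion.} Let $d_k=\det(1-H_{[k]}/z)$, where $H_{[k]}$ is the leading
$k\times k$ block and $d_0=1$. Define $\cF_k$-measurable vectors $x^{(k)}\in\mathbb C^{k+1}$ by
$x^{(0)}=(1)$ and $x^{(k)}=(\rho_kx^{(k-1)}/z,\ d_k)$. Expansion along the last column gives
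$d_{k+1}=d_k-\xi_{k+1}(x^{(k)})/z$. For $k\ge1$ put
\[
S_k=\|x^{(k)}\|_*^2,\qquad Y_k=\sqrt{\ell/S_k}\,d_k,\qquad I_k=|Y_k|^2\le\ell,\qquad
\eta_k=\sqrt{\ell/S_k}\,(d_{k+1}-d_k).
\]
Then
\begin{equation}\label{rec}
S_{k+1}=e^{-\tau_k}S_k+|d_{k+1}|^2,\qquad
\frac1{I_{k+1}}=\frac1{\tilde I_k}+\frac1\ell,\qquad \tilde I_k:=e^{\tau_k}|Y_k+\eta_k|^2 ,
\end{equation}
with the initial condition
\begin{equation}\label{init}
\frac1{I_1}=\frac{1-\alpha_1^2}{\varepsilon|z-b-\beta\alpha_1|^2}+\frac1\ell .
\end{equation}
The noise $\eta_k$ is conditionally symmetric, and $\E_k|\eta_k|^p\le C_p\ell^{-p/2}$ for
$k\le N_1$. The truncation $\hat\eta_k=\eta_k1\{|\eta_k|\le\ell^{-1/3}\}$ is also conditionally
symmetric. It equals $\eta_k$ w.o.p., and has the same conditional moments up to $O(N^{-p})$.

Let $z^\circ$ have the same modulus as $z$ and argument $\varphi^\circ$, and mark quantities at
$z^\circ$ with $^\circ$. Put
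$\Gamma_k=(x^{(k)},\overline{x^{(k)\circ}})_*/\sqrt{S_kS_k^\circ}$, so that $|\Gamma_k|\le1$. For
$k<n$ we have
\begin{equation}\label{noise}
\E_k\eta_k\bar\eta_k^\circ=\frac{\Gamma_k}{\ell z\bar z^\circ}+O_\prec\Big(\frac{r_k}\ell\Big),
\qquad r_k=\ell^{-1/4}+1\{k\le2\sqrt\ell\},\qquad \frac1\ell\sum_{k<n}r_k\prec\ell^{-1/4}.
\end{equation}
By Eq.~\eqref{cov} it suffices to bound $|x_2^{(k)}|^2/S_k$, which is nonincreasing in $k$. Let $j$
be the first index with $I_j\le\sqrt\ell$ or $j\ge\sqrt\ell$. For $1\le i<j$ we have
$d_{i+1}/d_i-1=\eta_i/Y_i\prec\ell^{-3/4}$ and $\tau_i\prec\ell^{-1}$. So w.o.p.\ the last $j$
entries of $x^{(j)}$ have moduli within a factor $2$ of each other. Therefore
$|x_2^{(j)}|^2/S_j\le4\min(I_j/\ell,1/j)\le4\ell^{-1/2}$, which proves Eq.~\eqref{noise}.

\medskip\noindent
\textbf{Step 4. A priori bounds.} For $1\le j\le k\le n$,
\begin{equation}\label{growth}
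|d_k|^2+S_k/\ell\prec|d_j|^2+S_j/\ell,\qquad\qquad \sum_{i\le n}I_i\prec\ell .
\end{equation}
To see this, sum Eq.~\eqref{tau}. With $t=(k-i)/\ell$ we get w.o.p.
\[
\tau_i+\dots+\tau_{k-1}\ge t^2/2-(s_0+1)t-1\ge t-C\qquad(1\le i\le k\le n).
\]
Stop at the first $k$ for which this fails for some $i$. Before that time Eq.~\eqref{rec} gives
$S_k\le C(S_j+\ell\max_{j\le i\le k}|d_i|^2)$. Let $m_k$ be the squared $L^p$ norm, conditional on
$\cF_j$, of $\max_{j\le i\le k}|d_i|$ for the stopped martingale. Burkholder's inequality and
Eq.~\eqref{mom} give
\[
m_k\le C_p\Big(|d_j|^2+\ell^{-2}\sum_{j\le i<k}(S_j+\ell m_i)\Big).
\]
Gronwall's lemma gives $m_n\le e^{C_pA}(|d_j|^2+S_j/\ell)$. Since $e^{C_pA}=N^{o(1)}$, the first
bound follows. The second follows from the first, because
$S_{i+1}/S_i=e^{-\tau_i}/(1-I_{i+1}/\ell)\ge e^{I_{i+1}/\ell-\tau_i}$ and $S_n\prec\ell S_1$.

If $I_1\le\ell^{2/5}$ w.o.p., then $I_k\le\ell^{2/5}$ for all $k\le n$ w.o.p. Indeed,
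$I_k\le\ell^{2/5}$ and Eq.~\eqref{rec} give
$1/I_{k+1}\ge\ell^{-2/5}-O_\prec(\ell^{-11/10})+\ell^{-1}$.

\medskip\noindent
\textbf{Step 5. It\^o formula.} Say that a deterministic smooth function $h(a,I)$ on
$[-s_0-1,2\log^2N]\times[0,\infty)$ has \emph{order} $\nu$ if
$\partial_a^i\partial_I^jh\prec(1+I)^{\nu-j}$ for all fixed $i,j$. A prime on a function denotes
$\partial_I$. Put $\omega_k=2\re\bar Y_k\eta_k$ and $\mathsf v_k=\E_k\omega_k^2$.

Let $f'$ have order $-1$ and $\partial_af$ order $0$. Let $\iota\in\{0,1\}$ and $g=\iota-If'$.
Suppose that $g$ has order $-1$, or that $I_1\le\ell^{2/5}$ w.o.p. Then
$\Theta_k=f(a_k,I_k)+\iota\log S_k$ satisfies, for $k\le n$,
\begin{equation}\label{ito}
\Theta_k-\Theta_1=\sum_{1\le j<k}\Big\{f'\omega_j+\tfrac12f''\mathsf v_j
+\tfrac1\ell\big[\partial_af+f'+(I_j-a_j)g\big]\Big\}+O_\prec(\ell^{-1/4}).
\end{equation}
In such sums all functions are evaluated at $(a_j,I_j)$.

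For the proof, split one step of Eq.~\eqref{rec} into four moves.
\begin{enumerate}
\item Advancing $a$ contributes $\partial_af/\ell$.
\item Replacing $Y_j$ by $Y_j+\eta_j$ contributes $f'(\omega_j+|\eta_j|^2)+\frac12f''\omega_j^2$,
since the third derivatives of $Y\mapsto f(a,|Y|^2)$ are $\prec1$.
\item Multiplying $I$ by $e^{\tau_j}$ and $S$ by $e^{-\tau_j}$ contributes $-\tau_jg$.
\item Adding $|d_{j+1}|^2$ to $S$ contributes
$\int_0^{\log(1+\tilde I_j/\ell)}g(a_{j+1},\tilde I_je^{-x})\,dx$, which we replace by $I_jg/\ell$.
\end{enumerate}
Each move has Taylor error $O_\prec((1+I_j)\ell^{-3/2})$. In the last move the quadratic error is
$O_\prec((1+I_j)^{2+\nu}\ell^{-2})$, where $\nu\le0$ is the order of $g$, and either hypothesis makes
this small enough. By Eq.~\eqref{growth} the errors sum to $O_\prec(\ell^{-1/2})$. Replacing
$|\eta_j|^2$, $\omega_j^2$ and $\Delta_j$ by their conditional means costs a martingale with
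increments $\prec\ell^{-1}$, again of size $O_\prec(\ell^{-1/2})$. Eqs.~\eqref{tau} and
\eqref{noise} now give Eq.~\eqref{ito}.

\medskip\noindent
\textbf{Step 6. Oscillating terms.} Put
$\mathcal R(\phi)=\ell^{-1/4}+(1+\ell|1-e^{i\phi}|)^{-1}$. For $k\le n$,
\begin{align}
\sum_{j<k}h\,(\mathsf v_j-2I_j/\ell)&\prec\mathcal R(2\varphi)&&\text{if $h$ has order $-2$},
\label{osc1}\\
\sum_{j<k}h\,h^\circ\,\E_j\omega_j\omega_j^\circ
&\prec\mathcal R(\varphi-\varphi^\circ)+\mathcal R(\varphi+\varphi^\circ)
&&\text{if $h$ has order $-1$}.\label{osc2}
\end{align}
We have $\E_j\omega_j\omega_j^\circ=2\re(\bar Y_jY_j^\circ\,\E_j\eta_j\bar\eta_j^\circ)$ plus the
same expression with $z^\circ$ replaced by its conjugate. By Eq.~\eqref{noise}, both estimates
follow if we show that, for $h_1,h_2$ of order $-1$,
\[
G_j=h_1(a_j,I_j)\bar Y_j\cdot h_2(a_j,I_j^\circ)Y_j^\circ\cdot\Gamma_j
\quad\text{satisfies}\quad \frac1\ell\sum_{j<k}G_j\prec\frac1{1+\ell|1-\zeta|},
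\]
where $\zeta=e^{-i(\varphi-\varphi^\circ)}$. For Eq.~\eqref{osc1} one takes $z^\circ=\bar z$,
$h_1=(1+I)h$ and $h_2=(1+I)^{-1}$.

The recursion gives
\[
\Gamma_{j+1}=\zeta\,\Gamma_j\sqrt{(1-I_{j+1}/\ell)(1-I^\circ_{j+1}/\ell)}
+\frac{Y_{j+1}\bar Y^\circ_{j+1}}\ell,\qquad
Y_{j+1}=\frac{e^{\tau_j/2}(Y_j+\eta_j)}{(1+\tilde I_j/\ell)^{1/2}} .
\]
Expand the first two factors of $G_{j+1}$ to first order in the noise. Then $G_{j+1}-\zeta G_j$ is a
martingale difference of size $O_\prec(\ell^{-1/2})$ plus $O_\prec((1+I_j+I_j^\circ)/\ell)$. Summing,
and using Eq.~\eqref{growth} and $G_j\prec1$, we get $(1-\zeta)\sum G_j\prec1$. Together with the
trivial bound $\sum G_j\prec\ell$, this is the claim.

\section{Only the first $n$ steps matter}

Let $Z_k(s)$ count the eigenvalues of $H_{[k]}$ with $|\lambda|^2>e^{s/\ell}$, so that $Z_N=Z$. Call
$s\in N^{-6}\mathbb Z$ \emph{good} if $Z(s)=Z_n(s)$ and $I_n\ge L$ on the whole circle
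$|z|^2=e^{s/\ell}$. We prove that
\begin{equation}\label{good}
\text{w.o.p.\ every interval of length $1/N$ in $[-s_0-1,\log^2N]$ contains a good point.}
\end{equation}

\noindent
\textbf{Step 1. $I_k$ leaves zero and does not return.} Let $k_0=\lceil n/2\rceil$. For $k\ge k_0$,
$\rho_{k+1}$ is at most the distance from $Dq_{k+1}$ to $\spn(Dq_1,\dots,Dq_{k_0-1})$. By
exchangeability this distance has the law of $R_{k_0k_0}$. Eq.~\eqref{rho} and the tail bound for
$\Delta_{k_0-1}$ show that $\tau_k\ge A/(4\ell)$ w.o.p., because $A^2\gg\log N$. Then
Eq.~\eqref{rec} gives, for $k_0\le k<N_1$, w.o.p.
\[
I_{k+1}\ge\min\Big\{\frac A{10},\ \Big(1+\frac A{8\ell}\Big)|Y_k+\hat\eta_k|^2\Big\}.
\]
Let $t=c_0A$ and $t_1=t(1+A/(8\ell))$. When $I_k\le A$, the inequality $e^x\le1+x+x^2$ for
$|x|\le1$ gives
\[
\E_ke^{-t_1|Y_k+\hat\eta_k|^2}
\le\exp\big(-t_1I_k-\tfrac t2\E_k|\hat\eta_k|^2+Ct^2I_k/\ell\big)
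\le\exp\big(-tI_k-\tfrac t2\E_k|\hat\eta_k|^2\big),
\]
if $c_0\le1/(8C)$. When $I_k>A$, the left side is at most $e^{-tA/2}$. By Eq.~\eqref{noise},
$\E_k|\hat\eta_k|^2\ge1/(2\ell)$ w.o.p.\ for $k_0\le k<n$. Hence, for every $p$,
\[
\E e^{-tI_{k+1}}\le e^{-t\,1\{k<n\}/(4\ell)}\,\E e^{-tI_k}+O(N^{-p}).
\]
Iterating, $\E e^{-tI_k}$ is smaller than any power of $N$ for $n\le k\le N_1$. Since
$e^{2tL}=N^{2c_0}$, we get $I_k\ge2L$ w.o.p.\ in this range. In particular
\begin{equation}\label{ratio1}
d_{k+1}/d_k-1\prec\ell^{-1/2}\qquad(n\le k<N_1).
\end{equation}

\noindent
\textbf{Step 2. The last block.} Let $H_>$ be the principal block of $H$ with indices $>N_1$, and
$R_\ge$ that of $R$ with indices $\ge N_1$. Since $\Omega$ is orthogonal and Hessenberg,
$\|H_>\|\le\|R_\ge\|$. The matrix $(R_\ge^TR_\ge)^{-1}$ is the corresponding block of
$Q^T\Sigma^{-1}Q$. Now
\[
\Sigma^{-1}\ge P:=2-\Sigma+(\Sigma-1)^2/K,\qquad N^{-1}\tr P\ge1+K^{-2}.
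\]
For small $\delta_0$, Eq.~\eqref{conc} therefore gives $\|H_>\|\le1-c$ w.o.p. As $H_>$ is
Hessenberg, the Neumann series shows that $y=(z-H_>)^{-1}e_1$ has $|y_j|\le Ce^{-cj}$.

Let $\hat x$ consist of the first $N_1$ entries of $x^{(N_1)}$. The recursion says that
$\hat x^T(z-H_{[N_1]})=\rho_{N_1}d_{N_1}e_{N_1}^T$. Padding $\hat x$ with zeros, the Schur
complement formula becomes
\[
d_N=\det(1-H_>/z)\Big(d_{N_1}-\sum_{j\ge1}\xi_{N_1+j}(\hat x)\,y_j\Big).
\]
Use Eq.~\eqref{mom} for $j\le\delta_0N/3$ and the deterministic bound on $\xi$ for larger $j$. The
sum is then $O_\prec(\sqrt{S_{N_1}}/\ell)$. Since $I_{N_1}\ge1$,
\begin{equation}\label{ratio2}
\frac{d_N}{d_{N_1}\det(1-H_>/z)}-1\prec\ell^{-1/2}.
\end{equation}

\noindent
\textbf{Step 3. Rouch\'e's theorem.} The bound $I_n\ge2L$ and Eqs.~\eqref{ratio1}, \eqref{ratio2}
hold w.o.p.\ on an $N^{-6}$-net of the annulus. The functions $d_1,\dots,d_N$ and $\det(1-H_>/z)$
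have at most $2N^2$ zeros in all. So every interval of length $1/N$ contains an
$s\in N^{-6}\mathbb Z$ whose circle is at distance at least $N^{-4}$ from these zeros. Between a
point of this circle and the nearest net point, each function changes by a factor $1+O(1/N)$. On
the whole circle, therefore, $I_n\ge L$ and the ratios in Eqs.~\eqref{ratio1}, \eqref{ratio2} are
within $\frac12$ of $1$. All the functions equal $1$ at infinity, and $\det(1-H_>/z)$ has no zero
outside the circle. Rouch\'e's theorem gives $Z_n(s)=Z_N(s)$, which proves Eq.~\eqref{good}.

\section{Proof of Theorem \ref{t1}}

\textbf{Step 1. The backward equation.} For $y\ge0$ put
\[
w_a(y)=\gamma(y-a)\big[1+(y-a)\chi(a)\big].
\]
Since $a\chi(a)<1$ and $\Phi(a)+\gamma(a)\chi(a)=1$, this is a probability density. It was found by
looking for the edge law of $\ell/\|(z-X)^{-1}u\|^2$; compare the resolvent laws for complex Ginibre
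matrices in \cite{bo}. We do not use this interpretation. From $\partial_a\chi=a\chi-1$ one checks
that
\begin{equation}\label{wid}
\partial_aw_a=-\chi(a)\,\partial_y\big(y\gamma(y-a)\big),\qquad
\partial_yw_a+(y-a)w_a=\chi(a)\gamma(y-a),
\end{equation}
and $w_a(0)=\gamma(a)-a\Phi(-a)$. With $E_1(x)=\int_x^\infty e^{-t}dt/t$, define
\[
F(a,I)=\int_a^\infty w_x(0)\,dx+\int_0^\infty E_1(Iy)\,w_a(y)\,dy,\qquad
g=-IF'=\int_0^\infty e^{-Iy}w_a(y)\,dy .
\]
Integrating by parts with each identity in Eq.~\eqref{wid} in turn, we find
\begin{equation}\label{pde}
-\partial_aF=w_a(0)+\chi(a)\int_0^\infty e^{-Iy}\gamma(y-a)\,dy=-g'+(I-a)g .
\end{equation}
The middle expression is exactly $\cN(a,I)$.

Put $f=F+\log I$ and $\iota=1$. Then $\iota-If'=g$ and
$f'=\int_0^\infty e^{-Iy}\int_y^\infty w_a(x)\,dx\,dy$. For $a\ge-s_0-1$ we have
$|\partial_a^iw_a(y)|\le C_ie^{-(y-a)^2/4}$. Hence $f$ is smooth up to $I=0$, the functions $f'$ and
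$g$ have order $-1$, and $\partial_af=-\cN$ has order $0$. Also $\partial_a\cN$ is bounded.

\medskip\noindent
\textbf{Step 2. Averaging over the circle.} With this choice,
$\Theta_k=F(a_k,I_k)+\log(\ell|d_k|^2)$. Insert Eq.~\eqref{osc1} into Eq.~\eqref{ito}. The drift
becomes $\partial_aF-g'+(I-a)g$, which vanishes by Eq.~\eqref{pde}. So
\[
\Theta_n-\Theta_1=\sum_{j<n}f'\omega_j+O_\prec(\mathcal R(2\varphi)).
\]
The event $\min_{2\le k\le n}\rho_k\ge\frac12$ holds w.o.p.\ and does not depend on $z$. On it both
sides are polynomially bounded, so we may average over $\varphi$. The martingale
$\sum_j\Av(f'\omega_j)$ has increments $\prec\ell^{-1/2}$. Its total conditional variance is the
double average of the left side of Eq.~\eqref{osc2}, which is $\prec\ell^{-1/4}$. Therefore
\begin{equation}\label{avg}
\Av\log|d_n|^2-\Av\log|d_1|^2=\Av F(a_1,I_1)-\Av F(a_n,I_n)+O_\prec(\ell^{-1/8}),
\end{equation}
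simultaneously for all $s\in N^{-6}\mathbb Z$ with $|s|\le s_0+1$.

\medskip\noindent
\textbf{Step 3. The two ends.} For good $s$ we have $I_n\ge L$ and $a_n\ge A-s_0-1$. Splitting the
$y$-integral in $F$ at $a_n/2$ gives $0\le F(a_n,I_n)\le Ce^{-cA^2}+E_1(La_n/2)\le N^{-1/4}$.

The function $F$ is Lipschitz in $a$ on bounded intervals. It is Lipschitz in $\log I$ because
$g\le1$, and in $1/I$ because $Ig\le\sup w_a$. The numbers $z-b-\beta\alpha_1$ and
$e^{i\varphi}-b$ differ by $O_\prec(\ell^{-1})$, and both have modulus at least
$\frac12|\sin\varphi|$. Eq.~\eqref{init} thus gives
\[
\Av F(a_1,I_1)=\Av F(s,\varepsilon|e^{i\varphi}-b|^2)+O_\prec(\ell^{-1}).
\]

\noindent
\textbf{Step 4. Differentiation.} Jensen's formula says that
$\Av\log|d_k|^2=\ell^{-1}\int_s^\infty Z_k(t)\,dt$. Subtract Eq.~\eqref{avg} at two good points
$s_1<s_2$. Since $Z_1\le1$ and $\partial_aF=-\cN$,
\[
\frac1\ell\int_{s_1}^{s_2}Z_n(t)\,dt
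=\int_{s_1}^{s_2}\Av\cN(t,\varepsilon|e^{i\varphi}-b|^2)\,dt+O_\prec(\ell^{-1/8}).
\]
The left side lies between $(s_2-s_1)Z(s_2)/\ell$ and $(s_2-s_1)Z(s_1)/\ell$. Given $|s|\le s_0$,
use Eq.~\eqref{good} to choose such an interval of length about $\ell^{-1/16}$ on each side of $s$,
within $1/N$ of it. As $Z$ is monotone and $\partial_a\cN$ is bounded,
\[
Z(s)/\ell=\Av\cN(s,\varepsilon|e^{i\varphi}-b|^2)+O_\prec(\ell^{-1/16})
\]
uniformly in $s$. Since $\ell^{-1/16}\asymp N^{-1/32}$, the theorem follows. \qed

\section{Proof of Theorem \ref{t2}}

Now $I_1=\varepsilon+O_\prec(\ell^{-1})$ and $d_1=1+O_\prec(\ell^{-1})$. Also
$\sqrt{\log N}\le s_*\le C\log N$. The function
\[
B(s)=\int_0^\varepsilon(s-y)_+\,dy
\]
is convex, with $B(0)=0$ and $B(s_*)=\frac12\log N$. Fix $\delta\in(0,\frac14)$ and put
$\delta_1=\delta/400$.

On a circle, $d_k$ and $S_k$ are trigonometric polynomials of degree at most $k$. Apply
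Eq.~\eqref{growth} on an $N^{-6}$-net and use Bernstein's inequality for such polynomials. On any
prescribed circle we get w.o.p.
\begin{equation}\label{sup}
\max_{1\le k\le n}\ \sup_\varphi\ \big(|d_k|^2+S_k/\ell\big)\le N^{\delta_1}.
\end{equation}

\noindent
\textbf{Step 1. An exponential martingale.} Let $\psi(I)>0$ be nonincreasing and of order $-1$, and
put $\Psi(I)=\int_0^I\psi$. Let $\vartheta=1$ if $|\sin\varphi|\ge\ell^{-0.9}$, and
$\vartheta=\frac12$ otherwise. With $\hat\omega_j=2\re\bar Y_j\hat\eta_j$, the product
\[
\cE_k=\prod_{1\le j<k}\big(1-\vartheta\,\psi(I_j)\,\hat\omega_j\big)
\]
is a martingale of mean one whose factors lie in $[\frac12,\frac32]$. Expanding the logarithm gives
$\log\cE_k=-\vartheta\sum\psi\omega_j-\frac12\vartheta^2\sum\psi^2\mathsf v_j+O_\prec(\ell^{-1/2})$.
Eliminate $\sum\psi\omega_j$ by Eq.~\eqref{ito} with $f=\Psi$ and $\iota=0$. The coefficient of
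$\mathsf v_j$ in $\vartheta^{-1}\log\cE_k$ is then $\frac12(\psi'-\vartheta\psi^2)\le0$. For
$\vartheta=1$ use Eq.~\eqref{osc1}. For $\vartheta=\frac12$ use
$\mathsf v_j\le4I_j\E_j|\eta_j|^2$ and Eq.~\eqref{noise}. We obtain, w.o.p.\ for all $k\le n$,
\begin{equation}\label{tilt}
\frac{\log\cE_k}\vartheta\ge\Psi(\varepsilon)-\Psi(I_k)
+\frac1\ell\sum_{j<k}\Big[\psi+\psi I_j(a_j-I_j-\psi)+\frac{I_j\psi'}\vartheta\Big]+o(1),
\end{equation}
with equality when $\vartheta=1$.

\medskip\noindent
\textbf{Step 2. Upper bound at one angle.} Take $s=(1+\delta)s_*$, $\bar s=(1+\delta/2)s_*$ and
$\psi=\log(1+e^{\bar s-I})$. Since $|\psi'|\le\psi$, the bracket in Eq.~\eqref{tilt} is at least
$\psi I(a-I-\psi-2)$. This is nonnegative for $I\le s-3$, because
$I+\psi=\log(e^I+e^{\bar s})$. For $I>s-3$ it is at least $-e^{-\delta s_*/3}$. The sum therefore
contributes at least $-o(1)$.

Choose a constant $I_-\in(0,\frac1{2K})$ such that $I_-(\bar s+1)\le\frac\delta8\log N$. Then
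\[
\Psi(\varepsilon)-\Psi(I_-)\ge B(\bar s)-\tfrac\delta8\log N\ge(\tfrac12+\tfrac\delta8)\log N .
\]
The maximal inequality for $\cE$ gives
$\mathbb P(\min_{k\le n}I_k\le I_-)\le3N^{-\vartheta(1/2+\delta/8)}$. Integrate this over $\varphi$.
With probability tending to one,
\begin{equation}\label{meas}
\text{the set }\{\varphi:\min_{k\le n}I_k\le I_-\}\text{ has measure at most }N^{-1/2-\delta/10}.
\end{equation}

\noindent
\textbf{Step 3. Upper bound on the whole circle.} Let $k(z)$ be the first $k$ with $I_k\le I_-/2$.
For $j<\min(n,k(z))$ we have w.o.p.\
$\log|d_{j+1}/d_j|=\re(\hat\eta_j/Y_j)+O(|\hat\eta_j|^2)$. The error terms sum to $O(A)$ w.o.p. The
main terms form a martingale with increments $O(\ell^{-1/3})$ and total conditional variance
$O(A)$. Since $A=o(\log N)$, Freedman's inequality gives w.o.p.
\[
|d_k|^2\ge N^{-\delta_1}\qquad\text{for all }k\le\min(n,k(z)),
\]
at all points of an $N^{-6}$-net of the circle.

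Suppose that $k=k(z)\le n$ at a net point. There the trigonometric polynomial
$I_-S_k-\ell|d_k|^2$ is at least $\ell N^{-\delta_1}$. By Eq.~\eqref{sup} and Bernstein's inequality
it is positive on an arc of length $N^{-2\delta_1}/n$. This contradicts Eq.~\eqref{meas}.

So, with probability tending to one, $|d_k|^2\ge N^{-\delta_1}$ and $|d_k/d_{k-1}-1|\le\frac14$ at
all net points, for all $1\le k\le n$. Bernstein's inequality extends these bounds to the circle
with the loss of a factor $2$. Rouch\'e's theorem then gives
\begin{equation}\label{upper}
Z_n((1+\delta)s_*)=0,\qquad\text{and}\qquad |d_n|^2\ge\tfrac12N^{-\delta_1}\text{ on this circle.}
\end{equation}

\noindent
\textbf{Step 4. An angle at which $d_n$ is small.} Now take $s=(1-\delta)s_*$,
$\bar s=(1-\delta/2)s_*$ and $\varphi\in[\frac\pi3,\frac{2\pi}3]$, so that $\vartheta=1$. Put
\[
T=\frac{\delta\log N}{8s_*},\qquad k_1=\lfloor T\ell\rfloor\le n,\qquad
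\psi=\log(1+e^{\bar s-I})+\frac{L\bar s}{\bar s+I}.
\]
For $j\le k_1$ we have $a_j\le\bar s$. It follows that $\psi(\psi+I-a_j)\ge L^2/9$. Indeed, for
$I\le2\bar s$ both factors are at least $L/3$, and for $I>2\bar s$ the product is at least
$L\bar s/3$. Moreover $T\max\psi\le\frac\delta8\log N$, and
\[
\Psi(\varepsilon)\le B(\bar s)+(1+L)\varepsilon\le(\tfrac12-\tfrac\delta4+o(1))\log N .
\]
The equality in Eq.~\eqref{tilt} now gives, w.o.p.\ for all $k\le k_1$,
\begin{equation}\label{cap}
\log\cE_k\le\Big(\frac12-\frac\delta9\Big)\log N-\frac{L^2}{9\ell}\sum_{j<k}I_j .
\end{equation}

Let $\cE(\varphi)$ be the value at time $k_1$ of the martingale stopped when it exceeds $N$. It has
mean one, is at most $2N$, and equals $\cE_{k_1}$ w.o.p. For two angles, divide the product of the
stopped martingales by $\prod_j(1+\psi\psi^\circ\E_j\hat\omega_j\hat\omega_j^\circ)$, taken over the
times at which neither has stopped. The result is a positive martingale of mean one. By
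Eq.~\eqref{osc2} the divisor is at most $1+o(1)$ w.o.p.\ when
$|\varphi-\varphi^\circ|\ge N^{\delta/20}/\ell$. For such pairs,
$\E\,\cE(\varphi)\cE(\varphi^\circ)\le1+o(1)$. For the remaining pairs, Eq.~\eqref{cap} bounds this
expectation by $2N^{1/2-\delta/9}$, so they contribute $o(1)$ to the double integral. Hence the
average of $\cE(\varphi)$ over $[\frac\pi3,\frac{2\pi}3]$ tends to $1$ in $L^2$.

Angles at which some w.o.p.\ estimate fails contribute $o(1)$ to this average in expectation,
because $\cE\le2N$. So, with probability tending to one, there is an angle at which
$\cE_{k_1}\ge\frac12$ and the estimates \eqref{growth}, \eqref{ito} and \eqref{cap} all hold. There
$\ell^{-1}\sum_{j<k_1}I_j\le5\sqrt{\log N}$. As $T\ge c$, some $j\in[k_1/2,k_1)$ has
$I_j\le C\sqrt{\log N}$. Eq.~\eqref{ito} with $f=0$ and $\iota=1$ gives
\[
\log(S_j/S_1)\le-sT/2+O(\sqrt{\log N})\le-(\tfrac{3\delta}{64}-o(1))\log N .
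\]
By Eq.~\eqref{growth}, $|d_n|^2\prec(1+I_j)S_j/\ell$, and $S_1\le C\ell$. We have found a point
$z_1$ on the circle $s=(1-\delta)s_*$ with $|d_n(z_1)|^2\le N^{-\delta/25}$.

\medskip\noindent
\textbf{Step 5. A small value forces an eigenvalue.} Suppose that $Z_n((1-2\delta)s_*)=0$. Then
$\mathcal H=\delta_1\log N-\log|d_n|^2$ is harmonic outside the circle $s=(1-2\delta)s_*$. It is
nonnegative there, by Eq.~\eqref{sup} and the maximum principle. Let $z_2$ be the point on the circle
$s=(1+\delta)s_*$ with the same argument as $z_1$. The distances of $z_1$ and $z_2$ from the boundary
are asymptotically in the ratio $1:3$. Harnack's inequality and Eq.~\eqref{upper} give
\[
\tfrac\delta{25}\log N\le\mathcal H(z_1)\le4\mathcal H(z_2)\le12\delta_1\log N ,
\]
which is false. Thus $Z_n((1-2\delta)s_*)\ge1$ and $Z_n((1+\delta)s_*)=0$ with probability tending
to one. By Eq.~\eqref{good},
\[
(1-2\delta)s_*-N^{-1}\le\ell\log|\lambda|_{\max}^2\le(1+\delta)s_*+N^{-1}.
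\]
Since $\delta$ is arbitrary and $s_*/\ell\to0$, the theorem follows. \qed

\begin{thebibliography}{99}
\bibitem{ra} K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks,
Phys. Rev. Lett. 97 (2006), 188104.
\bibitem{wei} Y. Wei, Eigenvalue spectra of asymmetric random matrices for multi-component neural
networks, arXiv:1206.5317.
\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations,
Probab. Theory Related Fields 155 (2013).
\bibitem{bgr} F. Benaych-Georges and J. Rochet, Outliers in the single ring theorem,
arXiv:1308.3064.
\bibitem{lz} D.-Z. Liu and L. Zhang, Phase transition of eigenvalues in deformed Ginibre ensembles,
arXiv:2204.13171.
\bibitem{bc} C. Bordenave and M. Capitaine, Outlier eigenvalues for deformed i.i.d.\ random
matrices, arXiv:1403.6001.
\bibitem{ip} J. R. Ipsen and A. D. H. Peterson, Consequences of Dale's law on the
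stability-complexity relationship of random neural networks, arXiv:1907.07293.
\bibitem{afm} Y. Ahmadian, F. Fumarola and K. D. Miller, Properties of networks with partially
structured and partially random connectivity, Phys. Rev. E 91 (2015), 012820.
\bibitem{gg} J. Grela and T. Guhr, Exact spectral densities of complex noise-plus-structure random
matrices, arXiv:1605.01159.
\bibitem{fy} Y. V. Fyodorov, Kac--Rice inspired approach to non-Hermitian random matrices,
arXiv:2506.21058.
\bibitem{kv} M. Krishnapur and B. Vir\'ag, The Ginibre ensemble and Gaussian analytic functions,
arXiv:1112.2457.
\bibitem{bv} A. Bloemendal and B. Vir\'ag, Limits of spiked random matrices I, Probab. Theory
Related Fields 156 (2013).
\bibitem{rrv} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and
a diffusion, J. Amer. Math. Soc. 24 (2011).
\bibitem{rs} B. Rider and C. D. Sinclair, Extremal laws for the real Ginibre ensemble, Ann. Appl.
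Probab. 24 (2014).
\bibitem{bbp} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest eigenvalue
for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005).
\bibitem{kn} R. Killip and I. Nenciu, Matrix models for circular ensembles, Int. Math. Res. Not.
(2004).
\bibitem{bo} P. Bousseyroux, J.-P. Bouchaud and M. Potters, Distribution of the diagonal entries of
the resolvent of a complex Ginibre matrix, arXiv:2411.19266.
\end{thebibliography}
\end{document}
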